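# A SHORT PROOF OF THE DUALITY BETWEEN MAXIMUM GROWTH RATES AND MINIMUM INFORMATION RATES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\mathcal Q$ be a convex family of nonnegative functions on a probability space, with maximum growth exponent $W_{\mathcal Q}(P)=\sup_{q\in\mathcal Q}E\{\log q\}>-\infty$. Algoet's minimax theorem equates this exponent with the minimum information of $P$ relative to the polar family of measures. We prove the identity without constructing an optimizer, and without compactness, a Cauchy estimate or a separation theorem. The proof enlarges the weights of a mixture for as long as a single inequality permits. When $W_{\mathcal Q}(P)$ is finite, the log-optimum selections and the factorization $dP=q^*dm^*$ then follow from a one-line estimate and the completeness of $L^1$. The dual assertion, for a convex family of measures with finite minimum information, is false without a further hypothesis. We prove it under a necessary and sufficient condition, which holds for dominated families and for convex corners.

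**Key words:** maximum growth exponent, minimum information, minimax theorem, polar families, log-optimum selections, maximal elements.

## I. INTRODUCTION

Fix a probability distribution $P$ on a measurable space $\mathcal X$, and write $E$ for expectation under $P$. Members of families of functions will be measurable, finite and nonnegative, and measures will be $\sigma$-finite. The growth exponent of a function $q$ and the maximum growth exponent of a family $\mathcal Q$ are

$$W_q(P)=E\{\log q\},\qquad W_{\mathcal Q}(P)=\sup_{q\in\mathcal Q}W_q(P),$$

where $W_q(P)=-\infty$ whenever $E\{\log^-q\}=\infty$. Following Algoet [1], we define the information relative to a measure $m$, and the minimum information relative to a family $\mathcal M$, by

$$I_m(P)=\sup\Big\{W_q(P):\int q\,dm\le1\Big\},\qquad I_{\mathcal M}(P)=\inf_{m\in\mathcal M}I_m(P).$$

The polar $\mathcal M(\mathcal Q)$ consists of the measures $m$ with $\int q\,dm\le1$ for every $q\in\mathcal Q$. The polar $\mathcal Q(\mathcal M)$ consists of the functions $q$ that satisfy this inequality for every $m\in\mathcal M$. Taking polars twice gives the convex corners $\hat{\mathcal Q}=\mathcal Q(\mathcal M(\mathcal Q))$ and $\hat{\mathcal M}=\mathcal M(\mathcal Q(\mathcal M))$. Directly from the definitions,

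$$W_{\mathcal Q}(P)\le I_{\mathcal M(\mathcal Q)}(P),\qquad W_{\mathcal Q(\mathcal M)}(P)\le I_{\hat{\mathcal M}}(P)\le I_{\mathcal M}(P).\tag{1}$$

The main result of [1] is its Theorem 15. Part (a) states that the first inequality is an equality when $\mathcal Q$ is convex and $W_{\mathcal Q}(P)$ is finite, and that the log-optimum selections on the two sides satisfy $q^*=dP/dm^*$. Part (b) makes the corresponding assertion for a convex family $\mathcal M$.

The difficulty is to produce a good measure in the polar. The customary choice is $dP/q^*$, where $q^*$ is an exact optimizer. This measure is in the polar by the Karush-Kuhn-Tucker (KKT) conditions $E\{q/q^*\}\le1$ of Breiman [4] and Bell and Cover [2]. Since $\mathcal Q$ need not contain an optimizer, one must first be found in some closure.

Algoet finds it by optimizing over finite-dimensional subfamilies and applying inequalities of Pinsker and Barron. Gillespie [7] and Kieffer had shown that the logarithms of a maximizing sequence converge; see [1, Section III.B]. Li [11] treated families of probability densities, and Lardy, Grünwald and Harremoës [9] extended his work using a complete metric built from the midpoint gap $E\{\log[(q+q')/(2\sqrt{qq'})]\}$. Larsson, Ramdas and Ruf [10] use a Komlós-type lemma, and obtain an optimizer even when the growth exponent is infinite. Ram, Larsson, Ruf and Ramdas [13] prove a more general duality by applying Sion's minimax theorem to a compact set of finitely additive measures.

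The simplest of these routes, in our view, is the midpoint argument. It proves that a maximizing sequence is Cauchy, takes its limit, transfers optimality to the limit, and differentiates there. We show that the minimax identity needs only the differentiation. It is enough to find, for each $c>1$, a countable mixture $g$ of members of $\mathcal Q$ with

$$E\{q/g\}\le c\qquad\text{for all }q\in\mathcal Q,$$

and such a mixture comes from a bounded increasing sequence of weights. Its convergence requires no estimate. Completeness of $L^1$ enters only afterwards, to produce the exact optimizer, which inherits the KKT conditions from the mixtures.

Section II recalls the formula for information in terms of densities. Section III constructs the mixture and proves the minimax identity. Section IV obtains the log-optimum selections, completing part (a). Section V explains why part (b) needs a correction and proves it in every case in which it is true. We use only standard measure theory, and no result of the papers cited.

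## II. INFORMATION AND DENSITIES

Let $f_m$ denote the density with respect to $P$ of the absolutely continuous part of $m$. Thus $E\{qf_m\}\le\int q\,dm$, and $dP/dm=1/f_m$ almost surely when $P\ll m$. The following is Gibbs' inequality, with the infinite cases included.

**Lemma 1.** *If $E\{\log^+f_m\}<\infty$, then $I_m(P)=-E\{\log f_m\}$. Otherwise $I_m(P)=-\infty$.*

**Proof:** Suppose $\int q\,dm\le1$ and $W_q(P)>-\infty$. The inequality $\log f_m\le qf_m-1-\log q$ gives $E\{\log^+f_m\}<\infty$ and $W_q(P)\le-E\{\log f_m\}$.

Conversely, suppose $E\{\log^+f_m\}<\infty$. Let $q$ vanish on a $P$-null set that carries the singular part of $m$, and let $q=1/(f_m+\delta)$ elsewhere. Then $\int q\,dm\le1$, and $W_q(P)$ increases to $-E\{\log f_m\}$ as $\delta\downarrow0$. ∎

## III. THE MINIMAX PROPERTY

### A. Approximate KKT conditions

Regard the members of $\mathcal Q$ as the returns of assets of unit price. An investor starts with one share and may buy more, but may never sell. Her gain in expected log return is required to be at least $c$ times the logarithm of her outlay. If $c>1$, this rule bounds the outlay, so she reaches a holding to which nothing can be added. That holding satisfies the KKT conditions to within the factor $c$.

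**Lemma 2.** *Let $\mathcal Q$ be convex, with $W=W_{\mathcal Q}(P)$ finite. For every $c>1$ there is a countable convex combination $g$ of members of $\mathcal Q$ such that $\log g$ is integrable, $E\{\log g\}\le W$, and*

$$E\{q/g\}\le c\qquad\text{for all }q\in\mathcal Q.\tag{2}$$

**Proof:** Pick any $q_0\in\mathcal Q$ with $w=E\{\log q_0\}$ finite. A *holding* is a countably supported function $B:\mathcal Q\to[0,\infty)$ with $B(q_0)\ge1$ and finite cost $|B|=\sum_qB(q)$. Its return $q^B=\sum_qB(q)\,q$ is at least $q_0$, and

$$w\le E\{\log q^B\}\le W+\log|B|.\tag{3}$$

The upper bound holds by convexity of $\mathcal Q$ if the support is finite, and by monotone convergence in general. Call $B$ *admissible* if

$$E\{\log q^B\}\ge w+c\log|B|.\tag{4}$$

By (3), admissible holdings have bounded cost: $(c-1)\log|B|\le W-w$.

The unit mass $B_0$ at $q_0$ is admissible. Given $B_n$, choose an admissible $B_{n+1}\ge B_n$ whose cost is within $2^{-n}$ of the supremum over all such choices. The increasing limit $B$ is admissible, since

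$$E\{\log q^B\}\ge E\{\log q^{B_n}\}\ge w+c\log|B_n|$$

and $|B_n|\uparrow|B|<\infty$. It is also maximal, since an admissible $B'\ge B$ has $|B'|\le|B|+2^{-n}$ for every $n$.

Put $g=q^B/|B|$. By (3), $\log g$ is integrable and $E\{\log g\}\le W$. Given $q\in\mathcal Q$ and $t>0$, add the weight $t|B|$ at $q$. This multiplies the cost by $1+t$ and, almost surely, the return by $1+tq/g$. The new holding violates (4), while $B$ satisfies it. Subtracting gives

$$E\{\log(1+tq/g)\}<c\log(1+t).$$

Divide by $t$ and let $t\downarrow0$. The integrands are nonnegative, so Fatou's lemma yields (2). ∎

The idea of reading an approximate first-order condition from a maximal element is due to Bishop and Phelps [3] and Ekeland [6]. The sequential construction of that element is the one of Brézis and Browder [5]. The last step is Breiman's differentiation [4], which also appears in [1, Theorem 6]. The conclusion is a relative of Lozanovskii's factorization with constant $1+\epsilon$ [12].

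Kardaras [8] has proved an analogue of the Bishop-Phelps theorem for convex sets of random variables, but by means of a Komlós-type lemma. The contribution here is to order the weights themselves, subject to (4). We have not found this argument in the literature.

### B. Equality of the two rates

**Theorem 1.** *If $\mathcal Q$ is convex and $W_{\mathcal Q}(P)>-\infty$, then $W_{\mathcal Q}(P)=I_{\mathcal M(\mathcal Q)}(P)$.*

**Proof:** By (1) we may assume that $W_{\mathcal Q}(P)$ is finite. Take $g$ from Lemma 2. Condition (2) says that $dm=dP/(cg)$ belongs to $\mathcal M(\mathcal Q)$, and Lemma 1 gives

$$I_m(P)=E\{\log(cg)\}\le W_{\mathcal Q}(P)+\log c.$$

Let $c\downarrow1$ and compare with (1). ∎

The hypothesis $W_{\mathcal Q}(P)>-\infty$ cannot be dropped. If $P$ is a geometric distribution and $\mathcal Q$ consists of the finitely supported probability mass functions, then $W_{\mathcal Q}(P)=-\infty$, while $I_{\mathcal M(\mathcal Q)}(P)$ is minus the entropy of $P$.

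## IV. LOG-OPTIMUM SELECTIONS

### A. Recognizing a log-optimum pair

A function $q^*$ is *log-optimum* in a family if it is almost surely positive, some version of it belongs to the family, and $E\{\log(q/q^*)\}\le0$ for every member $q$. A measure $m^*$ is log-optimum in $\mathcal M$ if $f_{m^*}$ is log-optimum in $\{f_m:m\in\mathcal M\}$. Uniqueness will always mean almost sure uniqueness of $q^*$ or $f_{m^*}$.

The closure $\bar{\mathcal Q}$ consists of the almost surely positive functions $q$ such that $\log(q_n/q)\to0$ in $L^1(P)$ for some $q_n\in\mathcal Q$. The closure $\bar{\mathcal M}$ is defined in the same way through the densities $f_m$. We need two routine facts.

**Lemma 3.** *(a) If $q_n\in\mathcal Q(\mathcal M)$ and $q_n\to q$ in probability, then $q$ has a version in $\mathcal Q(\mathcal M)$. In particular, every member of $\bar{\mathcal Q}$ has a version in $\hat{\mathcal Q}$.*

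*(b) Suppose $\int q\,dm\le1$ for all $q\in\mathcal Q'$ and $m\in\mathcal M'$. If $q^*\in\mathcal Q'$, $m^*\in\mathcal M'$ and $q^*f_{m^*}=1$ almost surely, then $q^*$ and $m^*$ are the unique log-optimum selections in $\mathcal Q'$ and $\mathcal M'$.*

**Proof:** (a) Take the lower limit of an almost surely convergent subsequence, and reset it to zero where it is infinite. By Fatou's lemma it belongs to $\mathcal Q(\mathcal M)$.

(b) Each ratio $Z=q/q^*=qf_{m^*}$ or $Z=f_m/f_{m^*}=q^*f_m$ has $E\{Z\}\le1$, and hence $E\{\log Z\}\le0$. If the competitor is also log-optimum, then $E\{\log Z\}\ge0$, so $E\{Z-1-\log Z\}\le0$. The integrand is positive unless $Z=1$. ∎

### B. Existence and factorization

The usual uniqueness proof for log-optimum selections compares $E\{Z\}$ with $E\{1/Z\}$; see [10, Section 2]. Applied to the mixtures of Lemma 2, this comparison gives existence.

**Theorem 2.** *Let $\mathcal Q$ be convex, with $W_{\mathcal Q}(P)$ finite. There is a function $q^*$ that is the unique log-optimum selection in both $\bar{\mathcal Q}$ and $\hat{\mathcal Q}$. The measure $dm^*=dP/q^*$ belongs to $\mathcal M(\mathcal Q)$ and is the unique log-optimum selection there. Thus $q^*=dP/dm^*$ almost surely, and*

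$$W_{q^*}(P)=W_{\mathcal Q}(P)=I_{\mathcal M(\mathcal Q)}(P)=I_{m^*}(P).$$

**Proof:** Let $g_n$ be the mixture of Lemma 2 for $c=1+1/n$. Averaging (2) over the components of $g_k$ gives $E\{g_k/g_n\}\le1+1/n$. Since $u^2\le e^u+e^{-u}-2$,

$$E\{(\log g_k-\log g_n)^2\}\le E\Big\{\frac{g_k}{g_n}+\frac{g_n}{g_k}-2\Big\}\le\frac1n+\frac1k.$$

Hence $\log g_n$ converges in $L^1(P)$ to a limit, which we call $\log q^*$. Fatou's lemma along an almost surely convergent subsequence turns (2) into

$$E\{q/q^*\}\le1\qquad\text{for all }q\in\mathcal Q.\tag{5}$$

This says that $m^*\in\mathcal M(\mathcal Q)$.

The partial sums of $g_n$, begun with the $q_0$ term, have integrable logarithms that increase to $\log g_n$, and their total weights tend to one. Normalizing them shows that $g_n\in\bar{\mathcal Q}$, and therefore $q^*\in\bar{\mathcal Q}$. By Lemma 3(a) we may regard $\bar{\mathcal Q}$ as a subfamily of $\hat{\mathcal Q}$. Lemma 3(b), with $\mathcal M'=\mathcal M(\mathcal Q)$, now gives all the claims of log-optimality and uniqueness. Finally, by (1) and Lemma 1,

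$$W_{q^*}(P)=\lim_nE\{\log g_n\}\le W_{\mathcal Q}(P)\le I_{\mathcal M(\mathcal Q)}(P)\le I_{m^*}(P)=W_{q^*}(P).\qquad∎$$

Theorem 2 contains Theorem 15(a) of [1], together with the existence of the selections that occur in it.

The convergence of arbitrary maximizing sequences, which we did not need, is a consequence. Let $q\in\mathcal Q$ have finite deficit $\eta=W_{\mathcal Q}(P)-W_q(P)$, and put $Z=q/q^*$. By (5), $E\{Z-1-\log Z\}\le\eta$. Since $(\log^+Z)^2\le2(Z-1-\log Z)$, we obtain the Pinsker-Barron type bound $E|\log Z|\le\eta+2\sqrt{2\eta}$.

## V. CONVEX FAMILIES OF MEASURES

### A. The effect of singular parts

The identity $I_{\mathcal M}(P)=W_{\mathcal Q(\mathcal M)}(P)$ is asserted in [1] for every convex $\mathcal M$ with finite minimum information. Example 3.2 of Ram et al. [13] shows that it can fail.

Let $P$ be uniform on $[0,1]$, and let $\mathcal M$ be the convex hull of all point masses $\delta_x$ and the measure $(P+\delta_0)/2$. The densities $f_m$ are the constants in $[0,1/2]$, so $I_{\mathcal M}(P)=\log2$. But $\mathcal Q(\mathcal M)$ consists of the functions bounded by one, so $W_{\mathcal Q(\mathcal M)}(P)=0$.

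The proof in [1] uses the equation $\int q^*dm=E\{dm/dm^*\}$, which leaves out the singular part of $m$. In an undominated family there may be no version of $q^*$ that vanishes on all the singular parts at once.

### B. The dual theorem

The next theorem determines exactly when Theorem 15(b) of [1] holds. The role of the corner $\hat{\mathcal M}$ is familiar from [10], where it is called the effective null hypothesis.

**Theorem 2′.** *Let $\mathcal M$ be convex, with $I_{\mathcal M}(P)$ finite. There is a unique log-optimum $m^*$ in $\bar{\mathcal M}$, and $q^*=dP/dm^*$ satisfies $W_{q^*}(P)=I_{m^*}(P)=I_{\mathcal M}(P)$. The following conditions are equivalent:*

*(i) $I_{\hat{\mathcal M}}(P)=I_{\mathcal M}(P)$;*

*(ii) $q^*$ is log-optimum in $\mathcal Q(\mathcal M)$ and $m^*$ is log-optimum in $\hat{\mathcal M}$;*

*(iii) $W_{\mathcal Q(\mathcal M)}(P)=I_{\mathcal M}(P)$.*

*They hold if $\mathcal M=\hat{\mathcal M}$, and also if $\mathcal M$ is dominated by a $\sigma$-finite measure.*

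**Proof:** By Lemma 1, the densities $f_m$ form a convex family with maximum growth exponent $-I_{\mathcal M}(P)$. Let $f^*$ be the selection given by Theorem 2, and put $dm^*=f^*dP$ and $q^*=1/f^*$. This proves the first assertion. As $f^*$ is an almost sure limit of densities $f_m$ with $m\in\mathcal M$, Fatou's lemma gives

$$E\{q/q^*\}=\int q\,dm^*\le1\qquad\text{for all }q\in\mathcal Q(\mathcal M).\tag{6}$$

Thus $m^*\in\hat{\mathcal M}$. By Lemma 3(b), condition (ii) holds as soon as $q^*$ has a version in $\mathcal Q(\mathcal M)$.

The implications (ii) ⇒ (iii) ⇒ (i) follow from (1) and $W_{q^*}(P)=I_{\mathcal M}(P)$. Now assume (i). The convex family $\mathcal Q_n=\{q+q^*/n:q\in\mathcal Q(\mathcal M)\}$ contains $q^*/n$, and its polar lies in $\hat{\mathcal M}$. By Theorem 1,

$$W_{\mathcal Q_n}(P)\ge I_{\hat{\mathcal M}}(P)=W_{q^*}(P).$$

So there are $q_n\in\mathcal Q(\mathcal M)$ such that $Z_n=q_n/q^*+1/n$ has $E\{\log Z_n\}\ge-1/n$. Together with (6), this gives $E\{Z_n-1-\log Z_n\}\le2/n$. Hence $Z_n\to1$ and $q_n\to q^*$ in probability. Lemma 3(a) supplies the required version of $q^*$, and (ii) follows.

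If $\mathcal M=\hat{\mathcal M}$, then (i) is trivial. If $\mathcal M$ is dominated by $\lambda$, set $q^*=0$ on a $P$-null set that carries the singular part of $\lambda$. This set carries the singular part of every $m\in\mathcal M$. Therefore $\int q^*dm=E\{f_m/f^*\}\le1$, by (5) applied to the densities. This version of $q^*$ lies in $\mathcal Q(\mathcal M)$, so (ii) holds. ∎
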